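# SHARP SENSITIVITY BOUNDS FOR CENTRAL SOLUTIONS IN SEMIDEFINITE AND HYPERBOLIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Sturm and Zhang proved that, under the primal-dual Slater condition and strict complementarity, the Jacobian of the central path of a semidefinite program with respect to the right hand side converges as the barrier parameter $\mu$ tends to zero. Their theorem concerns one fixed right hand side $b^*$, and it is not uniform near $b^*$. We determine the exact worst-case order of this non-uniformity. Assume their conditions at $b^*$, let $b$ range over a compact set of strictly feasible right hand sides, let $0<\mu\le1$, and put $\theta=1+\|b-b^*\|/\mu$. Then the central solution for $(b,\mu)$ is within $O(\theta^2\mu)$ of the central optimal solution for $b^*$. Its Jacobian is $O(\theta^2)$, and is within $O(\theta^4\mu)$ of a limit that depends only on $(b-b^*)/\mu$. Strict complementarity is not required at $b$. A $4\times4$ semidefinite program shows that all three powers of $\theta$ are optimal. The bounds hold for hyperbolic programs over any pointed hyperbolicity cone, with the logarithmic barrier. For a nonconstant objective, we also show that strict complementarity is necessary and sufficient for the pseudo projections associated with all matrices to converge along the path.

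**Key words:** central path, semidefinite programming, hyperbolic programming, sensitivity analysis.

**AMS subject classification:** 90C22, 90C25, 90C31, 90C51.

## 1 Introduction

Interior point methods return a point close to the central path. The effect of a data error on their output is therefore governed by the central solution $x(b,\mu)$, viewed as a function of the right hand side $b$ and the barrier parameter $\mu$. In linear programming this dependence is benign. The Jacobian $\partial x(b,\mu)/\partial b^{\mathrm T}$ is bounded in terms of the constraint matrix alone, and the limit of the path is Lipschitz continuous in $b$; see Holder, Sturm and Zhang [8].

Sturm and Zhang [19] found a different picture in semidefinite programming (SDP). They assume the Slater and strict complementarity conditions at a right hand side $b^*$. Their main result [19, Theorem 4.2] is that the pseudo projection which determines the Jacobian at $(b^*,\mu)$ converges as $\mu\downarrow0$. They also show that the limit $x^*$ of the path can be discontinuous at $b^*$. Thus there is in general no bound on the Jacobian that is uniform in $b$, and their theorem gives no information once $b$ differs from $b^*$.

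The closest related work is the following. For strictly complementary SDP, Luo, Sturm and Zhang [11] proved that $\|x(b^*,\mu)-x^*\|=O(\mu)$, and Halická [6] proved that the path is analytic at $\mu=0$. Preiß and Stoer [18] and Lu and Monteiro [10] obtained analyticity results for infeasible weighted paths, whose right hand sides are $b^*+\mu h$ with $h$ fixed. Mohammad-Nezhad, Sampourmahani and Terlaky [12] recently gave a common analytic reparametrization of weighted paths without strict complementarity, for fixed data. Nunez and Freund [15] allow general data perturbations, with bounds that deteriorate as $\mu\downarrow0$. Beyond SDP, Nesterov and Tunçel [14] estimate the derivative of the path in $\mu$, assuming a sharp optimal solution and a bound involving the barrier Hessian.

We let $b$ and $\mu$ vary independently. Under the conditions of [19] at $b^*$, we prove in Theorem 4.3 that

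$$\|x(b,\mu)-x^*\|\le C\theta^2\mu,\qquad \left\|\frac{\partial x(b,\mu)}{\partial b^{\mathrm T}}\right\|\le C\theta^2,\qquad\text{where }\ \theta=1+\frac{\|b-b^*\|}{\mu}.$$

Here $0<\mu\le1$ and $b$ ranges over any compact set of strictly feasible right hand sides. The Jacobian is also within $C\theta^4\mu$ of a limit depending only on $(b-b^*)/\mu$. The theorem of Sturm and Zhang follows from the case $\theta=1$ of this last estimate. None of the three powers of $\theta$ can be lowered, even in SDP.

We prove these results for hyperbolic programming, which was introduced by Güler [5]. This setting is more general than SDP: there are hyperbolic polynomials no power of which has a definite determinantal representation [1], and the recent preprint [16] constructs a hyperbolicity cone that is not spectrahedral.

Rescaling the blocks of the path and then applying the implicit function theorem is an established technique in SDP [6, 10, 18], and for fixed $h$ the analyticity of the SDP path in Theorem 4.1 belongs to that line of work. We add two things. The first is a rescaling that needs no matrix structure. The second is a proof that the radius of convergence in $\mu$ is at least of order $(1+\|h\|)^{-2}$, uniformly over all $h$. The sharp bounds then follow from the Schwarz lemma.

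**Outline of the paper.** Section 2 introduces hyperbolic programs and our assumptions. Section 3 relates the Jacobian to a pseudo projection, gives a bound that needs no complementarity assumption, and describes the barrier near a boundary point. Section 4 contains the main results and a converse. Section 5 discusses some consequences. The examples are worked out in the Appendix.

## 2 Hyperbolic programming

Let $p$ be a homogeneous polynomial of degree $n$ on $\Re^N$ that is *hyperbolic* with respect to $e$. This means that $p(e)>0$ and that $t\mapsto p(te-u)$ has only real roots for each $u\in\Re^N$. The hyperbolicity cone $K$ consists of those $u$ for which these roots are nonnegative. We write $u\preceq v$ if $v-u\in K$, and $K^*$ for the dual cone. SDP is the case $p=\det$, $e=I$. Unmarked norms are Euclidean or spectral.

By Gårding [3], $K$ is a closed convex cone, and $\operatorname{int}K$ is the component of $\{p\ne0\}$ containing $e$. Moreover, $p$ is hyperbolic with respect to every $x\in\operatorname{int}K$, with the same cone. For such $x$, let $\lambda_1(u;x)\ge\dots\ge\lambda_n(u;x)$ be the roots of $t\mapsto p(tx-u)$. They are all positive exactly when $u\in\operatorname{int}K$. Put

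$$g(x)=\nabla\log p(x),\qquad H(x)=-\nabla^2\log p(x),\qquad \|u\|_x^2=u^{\mathrm T}H(x)u.$$

From $p(x+tu)=p(x)\prod_j(1+t\lambda_j(u;x))$ we get

$$p(u)=p(x)\prod_j\lambda_j(u;x),\qquad g(x)^{\mathrm T}u=\sum_j\lambda_j(u;x),\qquad \|u\|_x^2=\sum_j\lambda_j(u;x)^2. \tag{2.1}$$

Hence $g(x)\in K^*$, $g(x)^{\mathrm T}x=n$, $\operatorname{Ker}H(x)=K\cap(-K)$, and

$$\pm u\preceq\|u\|_x\,x\ \text{ for all }u,\qquad u\preceq(g(x)^{\mathrm T}u)\,x\ \text{ for }u\in K. \tag{2.2}$$

We also need three known monotonicity properties; cf. [3, 5].

**Lemma 2.1** *Let $x\in\operatorname{int}K$.*

*(a) If $u\preceq v$, then $\lambda_j(u;x)\le\lambda_j(v;x)$ for all $j$.*

*(b) If $u,v\in K$, then $u^{\mathrm T}H(x)v\ge0$.*

*(c) If $v\in K$, then $\|u\|_{x+v}\le\|u\|_x$ for all $u$.*

**Proof.** By the Helton–Vinnikov theorem [7], in the form given in [9], there are real symmetric $n\times n$ matrices $Y_1,Y_2$ such that

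$$p(t_0x+t_1u+t_2v)=p(x)\det(t_0I+t_1Y_1+t_2Y_2)\quad\text{for all }t_0,t_1,t_2.$$

In (a), $Y_2-Y_1$ is positive semidefinite, so Weyl's inequality applies. In (b), $u^{\mathrm T}H(x)v=\operatorname{tr}Y_1Y_2\ge0$. In (c), $\|u\|_{x+v}^2=\operatorname{tr}((I+Y_2)^{-1}Y_1)^2\le\operatorname{tr}Y_1^2$. **Q.E.D.**

For $A\in\Re^{m\times N}$, consider the pair of problems

$$(P_b)\quad\min\{c^{\mathrm T}x\mid Ax=b,\ x\in K\},\qquad (D_b)\quad\max\{b^{\mathrm T}y\mid A^{\mathrm T}y+z=c,\ z\in K^*\}.$$

The following assumption is in force throughout.

**Assumption 1** *The cone $K$ is pointed, $A$ has full row rank, $c\notin\operatorname{Img}A^{\mathrm T}$, and some dual feasible $z^\circ$ lies in $\operatorname{int}K^*$.*

The condition on $c$ only excludes a constant objective, for which the primal central path is a single point.

The primal Slater condition holds on the open set $\Omega=A(\operatorname{int}K)$. For $b\in\Omega$ and $\mu>0$, the central solution $x(b,\mu)$ is the unique minimizer of $c^{\mathrm T}x/\mu-\log p(x)$ over the strictly feasible points; see [5, 13]. It is characterized by

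$$x\in\operatorname{int}K,\qquad Ax=b,\qquad z(b,\mu):=\mu g(x)\in c+\operatorname{Img}A^{\mathrm T}. \tag{2.3}$$

We say that *strict complementarity* holds at $b$ if there are a primal feasible $f$ and a dual feasible $z^*$ such that $z^*$ lies in the relative interior of $K^*\cap f^\perp$. In SDP this is the usual condition: the two matrices have product zero and a positive definite sum.

The letter $C$ denotes positive constants, which may change from line to line.

**Lemma 2.2** *Let $\mathcal B\subset\Omega$ be compact. Then $x(b,\mu)$ and $z(b,\mu)$ are bounded on $\mathcal B\times(0,1]$.*

**Proof.** Since $A$ is surjective and $\mathcal B$ is compact, we can choose points $x_b$ with $Ax_b=b$, for $b\in\mathcal B$, within one compact subset of $\operatorname{int}K$. The vectors $x-x_b$ and $z-z^\circ$ are orthogonal, so

$$x^{\mathrm T}z^\circ+x_b^{\mathrm T}z=n\mu+x_b^{\mathrm T}z^\circ\le C.$$

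The left side is at least $(\|x\|+\|z\|)/C$. **Q.E.D.**

## 3 Sensitivity near the boundary

For any matrix $B$ with $N$ columns and full row rank, put $B^+=B^{\mathrm T}(BB^{\mathrm T})^{-1}$ and define the pseudo projection

$$Q_B(b,\mu)=DB^{\mathrm T}(BDB^{\mathrm T})^{-1}B,\qquad D=H(x(b,\mu))^{-1}.$$

Thus $I-Q_B$ is the projection onto $\operatorname{Ker}B$ that is orthogonal with respect to $H(x(b,\mu))$. Differentiating (2.3) gives

$$\frac{\partial x(b,\mu)}{\partial b^{\mathrm T}}=Q_A(b,\mu)A^+. \tag{3.1}$$

In SDP, $D$ is the map $W\mapsto XWX$, and $Q_A$ is the matrix $Q(D(b,\mu))$ of [19]. Other matrices $B$ arise, for instance, when constraints are added at the current central point.

**Proposition 3.1** *Let $\mathcal B\subset\Omega$ be compact. Then $\|Q_B(b,\mu)\|\le C/\mu$ on $\mathcal B\times(0,1]$. There is an SDP in which the order $1/\mu$ is attained with $B=A$ and $b$ fixed.*

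**Proof.** Lemma 2.2 and (2.2) give $\mu e/C\preceq x(b,\mu)\preceq Ce$. By Lemma 2.1(c), $\|u\|/C\le\|u\|_x\le C\|u\|/\mu$. The bound follows because $\|Q_Bu\|_x\le\|u\|_x$. The second assertion is proved in Example 2. **Q.E.D.**

To improve on this bound we need a substitute for the block partition of a matrix. Fix a boundary point $f$ of $K$. Let $\phi_j=\lambda_j(f;e)$, and let $\nu\ge1$ be the number of $\phi_j$ that vanish.

For $u\ne0$, the quantity $\|u\|^2_{f+\mu e}$ is a rational function of $\mu$. By Lemma 2.1(c), for $0<\mu\le1$ it lies between $\|u\|^2_{f+e}>0$ and $\mu^{-2}\|u\|_e^2$. It is therefore asymptotic, as $\mu\downarrow0$, to a positive multiple of $\mu^{-d(u)}$, where $d(u)\in\{0,1,2\}$. The sets

$$W_j=\{0\}\cup\{u\ne0\mid d(u)\le j\}$$

are subspaces. We have $f\in W_0$, since $\|f\|^2_{f+\mu e}\le n$. We have $d(e)=2$, since $\|e\|^2_{f+\mu e}=\sum_j(\phi_j+\mu)^{-2}$. So we can choose a decomposition

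$$\Re^N=V_0\oplus V_1\oplus V_2,\qquad V_0=W_0,\quad V_0\oplus V_1=W_1,\quad e\in V_2.$$

Let $E_0,E_1,E_2$ be the associated projections, and define

$$S_\epsilon=E_0+\epsilon E_1+\epsilon^2E_2,\qquad p_\epsilon(\xi)=\epsilon^{-2\nu}p(S_\epsilon\xi),\qquad a=f+e.$$

Note that $S_\epsilon a=f+\epsilon^2e$.

We shall use Bronshtein's theorem [2] (see also [17]): *if a monic polynomial has coefficients that are $C^\infty$ functions on an open subset of a Euclidean space, and all its roots are real throughout that set, then its ordered roots are locally Lipschitz.*

**Lemma 3.1** *The function $p_\epsilon(\xi)$ is a polynomial in $(\epsilon,\xi)$, and $p_\epsilon$ is hyperbolic with respect to $a$ for every real $\epsilon$. The ordered roots $\lambda^\epsilon_j(\xi)$ of $t\mapsto p_\epsilon(ta-\xi)$ are continuous in $(\epsilon,\xi)$, and*

$$|\lambda_j^\epsilon(\xi)-\lambda_j^0(\xi)|\le C|\epsilon|\,\|\xi\|\qquad\text{for }|\epsilon|\le1. \tag{3.2}$$

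**Proof.** By the choice of the $V_j$, we have $\|S_\epsilon\xi\|_{f+\epsilon^2e}\le C\|\xi\|$ for $0<|\epsilon|\le1$. Also,

$$p(f+\epsilon^2e)=\epsilon^{2\nu}p(e)\prod_{\phi_j>0}(\phi_j+\epsilon^2).$$

Now (2.1) gives $|p(S_\epsilon\xi)|\le C\epsilon^{2\nu}\|\xi\|^n$. Hence $p_\epsilon(\xi)$ is a polynomial, and $p_\epsilon(a)>0$ for all real $\epsilon$.

For $\epsilon\neq0$ the roots are the real numbers $\lambda_j(S_\epsilon\xi;f+\epsilon^2e)$. By continuity the roots are real for $\epsilon=0$ too. Bronshtein's theorem, applied to $p_\epsilon(ta-\xi)/p_\epsilon(a)$ with parameters $(\epsilon,\xi)\in\Re^{1+N}$, gives (3.2) for $\|\xi\|=1$. The general case follows by homogeneity. **Q.E.D.**

We write $K_\epsilon$, $\preceq_\epsilon$, $g_\epsilon$ and $H_\epsilon$ for the objects associated with $p_\epsilon$. For $\epsilon\ne0$ we have $K_\epsilon=S_\epsilon^{-1}K$. The next lemma describes the limit.

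**Lemma 3.2** *The following statements hold.*

*(a) For real $t\ne0$, $p_0(S_t\xi)=t^{2\nu}p_0(\xi)$ and $S_tK_0=K_0$. Moreover, $E_0K_0\subseteq K_0$ and $E_2K_0\subseteq K_0$.*

*(b) The cone $K_0$ is pointed, so that $H_0$ is positive definite on $\operatorname{int}K_0$.*

*(c) If $\xi\in\operatorname{int}K_0$ and $E_1\xi=0$, then $V_0,V_1,V_2$ are mutually orthogonal with respect to $H_0(\xi)$.*

**Proof.** (a) Put $\epsilon=0$ in the identity $p_\epsilon(S_t\xi)=t^{2\nu}p_{t\epsilon}(\xi)$. This gives the first formula, and shows that $S_t$ permutes the components of $\{p_0\ne0\}$. The points $a$ and $S_ta$ lie on the half-line $\{f+\tau e\mid\tau>0\}$, where $p_0=\tau^\nu p_0(a)>0$. Hence $S_tK_0=K_0$. Finally, $E_0=\lim_{t\to0}S_t$ and $E_2=\lim_{t\to\infty}t^{-2}S_t$.

(b) The subspace $K_0\cap(-K_0)=\operatorname{Ker}H_0(a)$ is invariant under all $S_t$. It is therefore the sum of its intersections with the $V_j$. These are trivial, because for $0\neq u\in V_j$,

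$$u^{\mathrm T}H_0(a)u=\lim_{\epsilon\to0}\epsilon^{2j}\|u\|^2_{f+\epsilon^2e}>0.$$

(c) The reflection $S_{-1}$ preserves $p_0$ and fixes $\xi$. Hence $V_1$ is orthogonal to $V_0\oplus V_2$.

Write $\xi_j=E_j\xi$. By (a) and homogeneity, $p_0(s\xi_0+t\xi_2)=s^{n-\nu}t^\nu p_0(\xi)$ for $s,t>0$. The mixed derivative of the logarithm vanishes, so $\xi_0^{\mathrm T}H_0(\xi)\xi_2=0$.

For all small $u\in V_0$ and $v\in V_2$ we have $\xi+u+v\in K_0$. By (a), both $\xi_0+u$ and $\xi_2+v$ lie in $K_0$. Lemma 2.1(b), applied to $p_0$, gives

$$(\xi_0+u)^{\mathrm T}H_0(\xi)(\xi_2+v)\ge0,$$

with equality at $u=v=0$. The linear terms must therefore vanish. The remaining term $u^{\mathrm T}H_0(\xi)v$ is nonnegative and odd in $u$, so it vanishes as well. **Q.E.D.**

Subspaces also have limits under this rescaling.

**Lemma 3.3** *For each nonzero subspace $L\subseteq\Re^N$ there is a matrix polynomial $M(\epsilon)$, with $\dim L$ columns, such that:*

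- *$\operatorname{Img}S_\epsilon M(\epsilon)=L$ for real $\epsilon\ne0$;*
- *$E_2M(\epsilon)$ does not depend on $\epsilon$;*
- *the columns of $M(0)$ are linearly independent, and each lies in one of the $V_j$.*

**Proof.** Extend a basis of $L\cap W_0$ to one of $L\cap W_1$, and then to one of $L$. To a basis vector $\ell$ with $d(\ell)=j$ assign the column

$$\epsilon^jS_\epsilon^{-1}\ell=\sum_{i\le j}\epsilon^{j-i}E_i\ell.$$

At $\epsilon=0$ this equals $E_j\ell$. The basis vectors with $d(\ell)=j$ are independent modulo $W_{j-1}$, where $W_{-1}=\{0\}$. Hence their images under $E_j$ are independent. The other two properties are immediate. **Q.E.D.**

## 4 Limiting behavior under perturbation

In this section, except in Theorem 4.4, we fix $b^*\in\Omega$ and a strictly complementary pair $(f,z^*)$ for $b^*$. Since $z^*\neq0$ by Assumption 1, $f$ is a boundary point of $K$. We use the rescaling of Section 3 at $f$.

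We consider right hand sides $b^*+\mu h$ with $h\in\Re^m$ arbitrary, and write

$$\theta=1+\|h\|.$$

*All constants below are independent of $h$ and $\mu$.*

By (2.2), $|u^{\mathrm T}z^*|\le\mu\,(e^{\mathrm T}z^*)\|u\|_{f+\mu e}$. For $u\in W_1$ the right side tends to zero. Hence $z^*$ is orthogonal to $V_0\oplus V_1$, and $S_\epsilon^{\mathrm T}z^*=\epsilon^2z^*$.

Let $M(\epsilon)$ be given by Lemma 3.3 for $L=\operatorname{Ker}A$. Then $M(\epsilon)^{\mathrm T}z^*=M(0)^{\mathrm T}z^*$. Define

$$\Xi(\epsilon,h,\zeta)=f+(\epsilon^2E_0+\epsilon E_1+E_2)A^+h+M(\epsilon)\zeta.$$

For real $\epsilon\ne0$, the point $S_\epsilon\Xi(\epsilon,h,\zeta)$ runs through all solutions of $Ax=b^*+\epsilon^2h$ as $\zeta$ varies. Also, $g_\epsilon(\xi)=S_\epsilon^{\mathrm T}g(S_\epsilon\xi)$. So (2.3) shows that $S_\epsilon\xi=x(b^*+\epsilon^2h,\epsilon^2)$ if and only if, for some $\zeta$,

$$\xi=\Xi(\epsilon,h,\zeta)\in\operatorname{int}K_\epsilon,\qquad M(\epsilon)^{\mathrm T}g_\epsilon(\xi)=M(0)^{\mathrm T}z^*. \tag{4.1}$$

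This system is meaningful at $\epsilon=0$ as well.

**Lemma 4.1** *For $\epsilon=0$ and each $h$, the system (4.1) has a unique solution $\bar\xi(h)$. It satisfies $E_1\bar\xi(h)=0$, the point $x^*:=E_0\bar\xi(h)$ does not depend on $h$, and*

$$a/C\ \preceq_0\ \bar\xi(h)\ \preceq_0\ C\theta a. \tag{4.2}$$

**Proof.** At $\epsilon=0$, (4.1) says that $\xi$ minimizes the strictly convex function $\xi^{\mathrm T}z^*-\log p_0(\xi)$ over

$$(f+E_2A^+h+\operatorname{Img}M(0))\cap\operatorname{int}K_0.$$

So there is at most one solution. The function and the set are invariant under $S_{-1}$, so a solution satisfies $E_1\xi=0$.

To prove existence, let $\mu=\epsilon^2\le 1$ be so small that $b^*+\mu h$ lies in a fixed compact neighborhood of $b^*$ in $\Omega$. Let $(x,z)$ be the corresponding central pair. By Lemma 2.2, $\|x\|+\|z\|\le C$. The vectors $x-f-\mu A^+h$ and $z-z^*$ are orthogonal, so

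$$x^{\mathrm T}z^*+f^{\mathrm T}z=n\mu-\mu(A^+h)^{\mathrm T}(z-z^*)\le C\theta\mu. \tag{4.3}$$

Both terms on the left are nonnegative.

Put $\hat x=f+\mu e$. The vector $\mu g(\hat x)\in K^*$ is rational in $\mu$, and it is bounded because $\mu g(\hat x)^{\mathrm T}e\le n$. Thus $\mu g(\hat x)=\hat z+O(\mu)$ for some $\hat z\in K^*$. Since $0\le g(\hat x)^{\mathrm T}f\le n$, we have $f^{\mathrm T}\hat z=0$. Strict complementarity then gives $Cz^*-\hat z\in K^*$. Using (4.3) and $g(x)=z/\mu$, we obtain

$$g(\hat x)^{\mathrm T}x\le C\theta,\qquad g(x)^{\mathrm T}\hat x\le C\theta,\qquad g(x)^{\mathrm T}(\mu e)\le C.$$

By (2.2), the point $\xi=S_\epsilon^{-1}x$ satisfies

$$a/(C\theta)\preceq_\epsilon\xi\preceq_\epsilon C\theta a,\qquad e/C\preceq_\epsilon\xi. \tag{4.4}$$

In particular $\xi^{\mathrm T}H_\epsilon(a)\xi\le C\theta^2$. Since $H_0(a)$ is positive definite and $M(0)$ is injective, $\xi$ and the associated $\zeta$ stay bounded as $\epsilon\to0$. By continuity of the roots, a cluster point satisfies (4.4) with $\epsilon=0$. It therefore lies in $\operatorname{int}K_0$, and it solves (4.1) with $\epsilon=0$.

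Next let $\Delta=\bar\xi(h)-\bar\xi(0)$ and $\Delta_0=E_0\Delta$. The space $\operatorname{Img}M(0)$ is invariant under $E_0$, so it contains $\Delta_0$. By (4.1), $\Delta_0^{\mathrm T}g_0(\xi)=\Delta_0^{\mathrm T}z^*$ at both $\xi=\bar\xi(0)$ and $\xi=\bar\xi(h)$. Integrating along the segment $\xi(t)=\bar\xi(0)+t\Delta$ and using Lemma 3.2(c), we find

$$0=\int_0^1\Delta_0^{\mathrm T}H_0(\xi(t))\Delta\,dt=\int_0^1\Delta_0^{\mathrm T}H_0(\xi(t))\Delta_0\,dt.$$

Hence $\Delta_0=0$, and $x^*$ does not depend on $h$.

Finally, Lemma 3.2(a) and (4.4) for $h=0$ give

$$\bar\xi(h)\succeq_0E_0\bar\xi(h)=E_0\bar\xi(0)\succeq_0f/C.$$

Adding $\bar\xi(h)\succeq_0e/C$ yields the lower bound in (4.2). The upper bound is part of (4.4). **Q.E.D.**

The lower bound in (4.2) does not involve $\theta$. This allows us to continue the solution from $\epsilon=0$ to complex $\epsilon$ of size $1/\theta$. Transposes of complex matrices are taken without conjugation.

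**Theorem 4.1** *Suppose that strict complementarity holds at $b^*\in\Omega$. There are constants $r,C>0$ such that, for every $h\in\Re^m$, the map $(\mu,k)\mapsto x(b^*+\mu(h+k),\mu)$ has a holomorphic extension $\chi$ to*

$$\{(\mu,k)\in\mathbb C\times\mathbb C^m\mid |\mu|<r\theta^{-2},\ \|k\|<r\}.$$

*On this set,*

$$\|\chi(\mu,k)-x^*\|\le C\theta^2|\mu|.$$

*In particular, $x^*=\lim_{\mu\downarrow0}x(b^*,\mu)$.*

**Proof.** Write $\bar\xi=\bar\xi(h)=\Xi(0,h,\bar\zeta)$, $\bar H=H_0(\bar\xi)$ and $R=\bar H^{-1/2}$. Throughout the proof, $\epsilon=s/\theta$ with $|s|\le1$.

*Step 1: norm estimates.* By (4.2) and Lemma 2.1(c),

$$\|\bar\xi\|+\|\bar\zeta\|+\|R\|\le C\theta,\qquad\|R^{-1}\|\le C. \tag{4.5}$$

For real $\eta$ with $\|\eta\|\le1$, (2.2) gives $\bar\xi\pm R\eta\in K_0$. Applying $E_0$, we get $x^*\pm E_0R\eta\in K_0$. As $K_0$ is closed and pointed, it follows that $\|E_0R\|\le C$. Together with (4.5), this shows that for complex $|s|\le1$,

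$$\|S_\epsilon\bar\xi\|+\|S_\epsilon R\|\le C. \tag{4.6}$$

*Step 2: the normalized barrier.* Consider the polynomial

$$\pi(s,\eta)=p_{s/\theta}(\bar\xi+R\eta)/p_0(\bar\xi).$$

Let $s$ and $\eta$ be real with $|s|\le1$ and $\|\eta\|\le1$. Then $\xi=\bar\xi+R\eta$ satisfies $0\preceq_0\xi\preceq_02\bar\xi$ and $\|\xi\|\le C\theta$. By (3.2), Lemma 2.1(a) and the lower bound in (4.2),

$$|\lambda_j^\epsilon(\xi)|\le2\lambda_j^0(\bar\xi)+C\le C\lambda_j^0(\bar\xi).$$

Taking the product over $j$ gives $|\pi(s,\eta)|\le C$.

The degree of $\pi$ is at most $3n$, and all norms on a finite-dimensional space are equivalent. So the coefficients of $\pi$ are bounded independently of $h$. Since $\pi(0,0)=1$, the function $\Phi=-\log\pi$ is holomorphic and bounded by $C$ on a complex ball about the origin whose radius is independent of $h$. By the choice of $R$, we have $\nabla^2_\eta\Phi(0,0)=I$.

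*Step 3: the normalized constraints.* Put

$$\Gamma=(M(0)^{\mathrm T}\bar HM(0))^{-1/2},\qquad U(s)=R^{-1}M(\epsilon)\Gamma,\qquad \alpha(s,k)=R^{-1}\big(\Xi(\epsilon,h+k,\bar\zeta)-\bar\xi\big).$$

Then

$$\Xi(\epsilon,h+k,\bar\zeta+\Gamma\omega)=\bar\xi+R\big(\alpha(s,k)+U(s)\omega\big). \tag{4.7}$$

By (4.5), $\|\Gamma\|\le C\theta$. Also $\|M(\epsilon)-M(0)\|\le C|s|/\theta$. Hence, for complex $|s|\le1$ and complex $k$,

$$U(0)^{\mathrm T}U(0)=I,\qquad\|U(s)-U(0)\|\le C|s|,\qquad\|\alpha(s,k)\|\le C(|s|+\|k\|). \tag{4.8}$$

*Step 4: solving the equation.* By Step 2 and (4.8), the function

$$\Psi(s,k,\omega)=\Phi\big(s,\alpha(s,k)+U(s)\omega\big)$$

is holomorphic and bounded by $C$ on a ball of radius independent of $h$, and $\nabla^2_\omega\Psi(0,0,0)=I$. Its gradient in $\omega$ is $-\Gamma M(\epsilon)^{\mathrm T}g_\epsilon(\xi)$, where $\xi$ is the point (4.7). Therefore the equation in (4.1), with $h+k$ in place of $h$, says that $\omega$ is a fixed point of

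$$T(\omega)=\omega-\nabla_\omega\Psi(s,k,\omega)+\nabla_\omega\Psi(0,0,0).$$

On a smaller ball, Cauchy's estimates give

$$\|T(0)\|\le C(|s|+\|k\|),\qquad\|T'(\omega)\|\le C(|s|+\|k\|+\|\omega\|).$$

So there are $\rho_1,\rho\in(0,1)$, independent of $h$, with the following property. If $|s|<\rho$ and $\|k\|<\rho$, then $T$ maps the ball $\|\omega\|\le\rho_1$ into itself with Lipschitz constant at most $1/2$.

The fixed point $\omega(s,k)$ is the uniform limit of the iterates of $0$. It is thus holomorphic, it is real for real $(s,k)$, and its norm is at most $2\|T(0)\|$. Put

$$\eta(s,k)=\alpha(s,k)+U(s)\omega(s,k),\qquad\xi(s,k)=\bar\xi+R\eta(s,k).$$

Then $\|\eta(s,k)\|\le C(|s|+\|k\|)$.

*Step 5: identification with the central solution.* Decrease $\rho$ so that $\|\eta(s,k)\|\le1/2$. For real $(s,k)$ we then have $\xi(s,k)\succeq_0\bar\xi/2$. By (4.2), (4.5) and (3.2),

$$\lambda_n^\epsilon(\xi(s,k))\ge1/C-C|s|.$$

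This is positive after a further decrease of $\rho$, again independent of $h$. Thus $\xi(s,k)$ solves all of (4.1), with $h+k$ in place of $h$. For real $k$ we conclude that

$$S_\epsilon\xi(s,k)=x(b^*+\epsilon^2(h+k),\epsilon^2)\ \text{ for real }s\ne0,\qquad S_0\xi(0,k)=E_0\bar\xi(h+k)=x^*.$$

By the identity theorem, $S_\epsilon\xi(s,k)$ is even in $s$, and it equals $x^*$ at $s=0$ for complex $k$ too. It is therefore a holomorphic function $\chi$ of $\mu=s^2/\theta^2$ and $k$, with $\chi(0,k)=x^*$. By (4.6) it is bounded by $C$. The Schwarz lemma on the disc $|\mu|<\rho^2\theta^{-2}$ proves the theorem with $r=\rho^2$. **Q.E.D.**

The same coordinates control every pseudo projection.

**Theorem 4.2** *Suppose that strict complementarity holds at $b^*\in\Omega$, and let $B$ have full row rank. There are constants $r_B,C_B>0$ such that, for every $h\in\Re^m$, the map $\mu\mapsto Q_B(b^*+\mu h,\mu)$ extends holomorphically to the disc $|\mu|<r_B\theta^{-2}$, with norm at most $C_B\theta^2$. In particular, the limit*

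$$Q_B^*(h)=\lim_{\mu\downarrow0}Q_B(b^*+\mu h,\mu)$$

*exists.*

**Proof.** We may assume that $\operatorname{Ker}B\ne\{0\}$, since otherwise $Q_B=I$. Keep the notation of the previous proof, with $k=0$. Let $M_B$ be given by Lemma 3.3 for $\operatorname{Ker}B$, and define $U_B$ from $M_B$ as in Step 3. It satisfies the first two relations in (4.8).

By Cauchy's estimates, $G(s)=\nabla^2_\eta\Phi(s,\eta(s,0))$ satisfies $\|G(s)-I\|\le C|s|$. Hence there is $\rho_B\in(0,\rho]$, independent of $h$, such that

$$\Pi(s)=U_B(U_B^{\mathrm T}GU_B)^{-1}U_B^{\mathrm T}G$$

is holomorphic and bounded by $C$ for $|s|<\rho_B$.

For real $s\ne0$, the columns of $S_\epsilon RU_B$ span $\operatorname{Ker}B$, and $G=(S_\epsilon R)^{\mathrm T}H(x)(S_\epsilon R)$ at the central point $x$. Therefore $I-Q_B=(S_\epsilon R)\Pi(S_\epsilon R)^{-1}$. Multiplying by $\mu=\epsilon^2$ gives

$$\mu\,\big(I-Q_B(b^*+\mu h,\mu)\big)=(S_\epsilon R)\,\Pi(s)\,R^{-1}(\epsilon^2E_0+\epsilon E_1+E_2).$$

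The right side is holomorphic in $s$, and it is bounded by $C$ in view of (4.5) and (4.6). It is even in $s$ because the left side is. At $s=0$ it equals $E_0R\Pi(0)R^{-1}E_2$.

Now $R\Pi(0)R^{-1}$ is the $\bar H$-orthogonal projection onto $\operatorname{Img}M_B(0)$. This subspace is a sum of subspaces of the $V_j$, which are $\bar H$-orthogonal by Lemma 3.2(c). The projection thus maps $V_2$ into $V_2$, and the value at $s=0$ is zero. The Schwarz lemma gives $\|\mu(I-Q_B)\|\le C\theta^2|\mu|$ for $|\mu|<\rho_B^2\theta^{-2}$. Dividing by $\mu$ completes the proof. **Q.E.D.**

We now reach the main result, in which no relation between $b$ and $\mu$ is imposed.

**Theorem 4.3** *Suppose that strict complementarity holds at $b^*\in\Omega$. Let $\mathcal B\subset\Omega$ be compact and let $B$ have full row rank. There is a constant $C$ such that for all $b\in\mathcal B$ and $0<\mu\le1$, with $h=(b-b^*)/\mu$ and $\theta=1+\|h\|$,*

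$$\|x(b,\mu)-x^*\|\le C\theta^2\mu, \tag{4.9}$$

$$\|Q_B(b,\mu)\|\le C\theta^2, \tag{4.10}$$

$$\|Q_B(b,\mu)-Q_B^*(h)\|\le C\theta^4\mu. \tag{4.11}$$

*The last two bounds also hold for the Jacobian $\partial x(b,\mu)/\partial b^{\mathrm T}$, with limit $Q_A^*(h)A^+$.*

**Proof.** Let $r'=\min\{r,r_B\}$. Suppose first that $\theta^2\mu<r'$. Then (4.9) and (4.10) follow from Theorems 4.1 and 4.2. The Schwarz lemma, applied to $Q_B(b^*+\mu h,\mu)-Q_B^*(h)$ as a function of $\mu$, gives (4.11).

Suppose now that $\theta^2\mu\ge r'$. Then (4.9) follows from Lemma 2.2. Since $1/\mu\le\theta^2/r'$, Proposition 3.1 gives (4.10). Both matrices in (4.11) have norm at most $C\theta^2\le C\theta^4\mu/r'$.

The statement about the Jacobian follows from (3.1). **Q.E.D.**

Taking $p=\det$, $B=A$ and $b=b^*$ in (4.11) recovers [19, Theorem 4.2]. The dependence on $\theta$ is optimal already in SDP.

**Proposition 4.1** *There is a $4\times4$ SDP satisfying the hypotheses of Theorem 4.3 with the following property. For $B=A$ and any compact neighborhood $\mathcal B\subset\Omega$ of $b^*$, none of the powers of $\theta$ in (4.9)–(4.11) can be replaced by a function of smaller order as $\theta\to\infty$. Nor can the radii of order $\theta^{-2}$ in Theorems 4.1 and 4.2 be replaced by radii of larger order.*

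**Proof.** This is verified in Example 1. **Q.E.D.**

Finally, the hypothesis at $b^*$ is necessary for our conclusions. For SDP, the link between (a) and (d) below goes back to [11] and to Goldfarb and Scheinberg [4].

**Theorem 4.4** *For $b^*\in\Omega$ the following are equivalent.*

*(a) Strict complementarity holds at $b^*$.*

*(b) $Q_B(b^*,\mu)$ converges as $\mu\downarrow0$ for every $B$ of full row rank.*

*(c) $Q_B(b^*,\mu)$ is bounded on $(0,1]$ for $B=[A^{\mathrm T},c]^{\mathrm T}$.*

*(d) $\|x(b^*,\mu)-\bar x\|=O(\mu)$ as $\mu\downarrow0$, for some $\bar x$.*

**Proof.** Theorem 4.2 shows that (a) implies (b), and (b) clearly implies (c).

Assume (c), and let $\dot x$ be the derivative of $x=x(b^*,\mu)$ in $\mu$. By (2.3), $A\dot x=0$ and $\mu H(x)\dot x-g(x)\in\operatorname{Img}A^{\mathrm T}$. Hence

$$\mu\|\dot x\|_x^2=g(x)^{\mathrm T}\dot x\le\sqrt n\,\|\dot x\|_x,\qquad\text{so that}\qquad 0\le c^{\mathrm T}\dot x=\mu g(x)^{\mathrm T}\dot x\le n.$$

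Thus $B\dot x$ is bounded. Since $g(x)\in\operatorname{Img}B^{\mathrm T}$, we also have $H(x)\dot x\in\operatorname{Img}B^{\mathrm T}$. Therefore $\dot x=Q_B\dot x=Q_BB^+B\dot x$ is bounded, which gives (d).

Assume (d), and let $\bar z$ be a cluster point of $z=z(b^*,\mu)$ as $\mu\downarrow0$. Then $\bar x$ and $\bar z$ are feasible, and $\bar x^{\mathrm T}\bar z=0$. Take $w$ in the relative interior of $K^*\cap\bar x^\perp$. For $u\in K$, (2.2) and (d) give

$$w^{\mathrm T}u\le(w^{\mathrm T}x/\mu)\,z^{\mathrm T}u\le Cz^{\mathrm T}u.$$

In the limit, $C\bar z-w\in K^*\cap\bar x^\perp$. Hence $\bar z$ lies in the relative interior of this cone, which is (a). **Q.E.D.**

## 5 Discussion

Suppose that strict complementarity holds at $b^*\in\Omega$. Theorem 4.1 explains why the Jacobian converges although the central optimal solution may be discontinuous. It gives an expansion

$$x(b^*+\mu h,\mu)=x^*+\mu\,w(h)+O(\mu^2)\qquad\text{for each fixed }h,$$

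where $w$ is real analytic on $\Re^m$ and $\partial w/\partial h^{\mathrm T}=Q_A^*(h)A^+$. The limiting Jacobian of [19] is thus the derivative of $w$ at $0$, and it describes perturbations that are small compared with $\mu$. Cauchy's estimates in $k$ also show that the derivatives of order $j\ge1$ in $b$ are $O(\theta^2\mu^{1-j})$ when $\theta^2\mu<r$.

The bound (4.9) may be written as

$$\|x(b,\mu)-x^*\|\le C\left(\mu+\frac{\|b-b^*\|^2}{\mu}\right).$$

So $x(b,\mu)\to x^*$ whenever $\mu\downarrow0$ and $\|b-b^*\|=o(\sqrt\mu)$. Example 1 shows that $O(\sqrt\mu)$ is not enough. If $b^*$ is known only up to a small error $\delta$, then stopping at $\mu=\delta$ recovers $x^*$ with error $O(\delta)$. Following the perturbed path to its end may leave an error of order one, as in [19, Example 2].

Our constants depend on the instance and are not explicit, and we have not treated perturbations of $c$ or $A$. Theorem 4.4 concerns all matrices $B$ together. It does not identify the problems without strict complementarity for which the single projection $Q_A$ stays bounded. Example 2 shows that $Q_A$ can then grow at the largest possible rate.

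## References

[1] Brändén, P., *Obstructions to determinantal representability*, Advances in Mathematics 226 (2011) 1202–1212.

[2] Bronshtein, M.D., *Smoothness of roots of polynomials depending on parameters*, Siberian Mathematical Journal 20 (1979) 347–352.

[3] Gårding, L., *An inequality for hyperbolic polynomials*, Journal of Mathematics and Mechanics 8 (1959) 957–965.

[4] Goldfarb, D. and Scheinberg, K., *Interior point trajectories in semidefinite programming*, SIAM Journal on Optimization 8 (1998) 871–886.

[5] Güler, O., *Hyperbolic polynomials and interior point methods for convex programming*, Mathematics of Operations Research 22 (1997) 350–377.

[6] Halická, M., *Analyticity of the central path at the boundary point in semidefinite programming*, European Journal of Operational Research 143 (2002) 311–324.

[7] Helton, J.W. and Vinnikov, V., *Linear matrix inequality representation of sets*, Communications on Pure and Applied Mathematics 60 (2007) 654–674.

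[8] Holder, A.G., Sturm, J.F. and Zhang, S., *Marginal and parametric analysis of the central optimal solution*, INFOR 39 (2001) 394–415.

[9] Lewis, A.S., Parrilo, P.A. and Ramana, M.V., *The Lax conjecture is true*, Proceedings of the American Mathematical Society 133 (2005) 2495–2499.

[10] Lu, Z. and Monteiro, R.D.C., *Error bounds and limiting behavior of weighted paths associated with the SDP map $X^{1/2}SX^{1/2}$*, SIAM Journal on Optimization 15 (2004) 348–374.

[11] Luo, Z.-Q., Sturm, J.F. and Zhang, S., *Superlinear convergence of a symmetric primal-dual path following algorithm for semidefinite programming*, SIAM Journal on Optimization 8 (1998) 59–81.

[12] Mohammad-Nezhad, A., Sampourmahani, P. and Terlaky, T., *Ramification of weighted central paths and super-linear interior-point methods for semi-definite optimization*, arXiv:2611.07080, 2026.

[13] Nesterov, Y. and Nemirovskii, A., Interior-point polynomial algorithms in convex programming, SIAM, Philadelphia, 1994.

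[14] Nesterov, Y. and Tunçel, L., *Local superlinear convergence of polynomial-time interior-point methods for hyperbolicity cone optimization problems*, SIAM Journal on Optimization 26 (2016) 139–170.

[15] Nunez, M.A. and Freund, R.M., *Condition-measure bounds on the behavior of the central trajectory of a semidefinite program*, SIAM Journal on Optimization 11 (2001) 818–836.

[16] OpenAI, *A nonspectrahedral hyperbolicity cone*, preprint, github.com/openai/math, 2026.

[17] Parusiński, A. and Rainer, A., *A new proof of Bronshtein's theorem*, Journal of Hyperbolic Differential Equations 12 (2015) 671–688.

[18] Preiß, M. and Stoer, J., *Analysis of infeasible-interior-point paths arising with semidefinite linear complementarity problems*, Mathematical Programming 99 (2004) 499–520.

[19] Sturm, J.F. and Zhang, S., *On sensitivity of central solutions in semidefinite programming*, Mathematical Programming 90 (2001) 205–227.

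## Appendix

**Example 1** *Minimize $t=(X_{22}+X_{44})/2$ over positive semidefinite $4\times4$ matrices $X$, subject to*

$$X_{13}=X_{14}=X_{23}=X_{24}=0,\quad X_{11}+X_{33}=1,\quad X_{12}-X_{34}=0,\quad X_{12}=\gamma,\quad X_{44}-X_{22}=\beta.$$

The right hand side parameters are $\beta$ and $\gamma$. The feasible matrices have the form

$$X=\begin{bmatrix}\frac12+v&\gamma\\ \gamma&t-\frac\beta2\end{bmatrix}\oplus\begin{bmatrix}\frac12-v&\gamma\\ \gamma&t+\frac\beta2\end{bmatrix}.$$

Taking $v=0$ and $t$ large gives a primal Slater point, and $Z=I/2$ is dual feasible. Let $b^*$ correspond to $\beta=\gamma=0$. There, $X=\operatorname{diag}(\frac12,0,\frac12,0)$ and $Z=\operatorname{diag}(0,\frac12,0,\frac12)$ are strictly complementary.

Put $\tau=t/\mu$, $u=\beta/\mu$, $q=\gamma^2/\mu$ and $\sigma=\tau/2-q$. The central solution minimizes, over feasible $(v,\tau)$, the function

$$\varphi=\tau-\log\left[(\sigma-vu/2)^2-(v\tau-u/4)^2\right].$$

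For $u=0$ the minimizer is $v=0$, $\sigma=1$, that is, $\tau=2(1+q)$. At this point,

$$\varphi_{vv}=2\tau^2,\qquad\varphi_{v\tau}=0,\qquad\varphi_{vu}=1-\tau/2=-q.$$

Differentiating the equation $\varphi_v=0$ gives $\partial v/\partial u=q/(8(1+q)^2)$. Hence

$$\left.\frac{\partial X_{11}}{\partial\beta}\right|_{\beta=0}=\frac{q}{8\mu(1+q)^2}=\frac{\gamma^2}{8(\mu+\gamma^2)^2}. \tag{A.1}$$

Now take $\beta=0$ and $\gamma=\kappa\mu$ with $\kappa>0$, so that $\theta=1+\kappa$. The entry (A.1) of the Jacobian becomes

$$\frac{\kappa^2}{8(1+\kappa^2\mu)^2}=\frac{\kappa^2}{8}-\frac{\kappa^4}{4}\,\mu+O(\mu^2)\qquad(\kappa\text{ fixed},\ \mu\downarrow0).$$

Since $\kappa$ is arbitrary, (4.10) and (4.11) are sharp. The pole at $\mu=-\kappa^{-2}$ shows that the radii in Theorems 4.1 and 4.2 have the correct order.

For (4.9), note that $v$ is an analytic function of $(q,u)$ near $(0,0)$, by the implicit function theorem. It vanishes when $u=0$. It also vanishes when $q=0$, because the argument of the logarithm is then $(\frac14-v^2)(\tau^2-u^2/4)$. The formula for $\partial v/\partial u$ therefore gives

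$$v=qu\left(\tfrac18+O(|q|+|u|)\right).$$

Fix a small $u>0$. Then $|X_{11}-\frac12|\ge qu/16$ for all small $q>0$. With $\gamma=\kappa\mu$ this lower bound equals $u\kappa^2\mu/16$, so (4.9) is sharp. If instead $q>0$ is small and fixed, then $\|b-b^*\|=O(\sqrt\mu)$, while $x(b,\mu)$ stays away from $x^*$.

**Example 2** *In Example 1, add a fifth row and column whose off-diagonal entries are constrained to be zero, and replace the constraint $X_{12}=\gamma$ by $X_{12}-X_{55}=0$.*

Now $\gamma=X_{55}\ge0$ is a variable. The primal Slater condition still holds. For the dual, add to $\operatorname{diag}(\frac12,\frac12,\frac12,\frac12,0)$ a small positive multiple of the matrix representing $X\mapsto X_{55}-X_{12}$. The result is dual feasible and positive definite.

The central solution minimizes $\varphi-\frac12\log q$ over $(v,\tau,q)$. For $\beta=0$ this gives $v=0$, $\sigma=1$ and $q=1/4$. Since $\varphi_{vq}=0$ there, the computation leading to (A.1) is unchanged. Thus

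$$\left.\frac{\partial X_{11}}{\partial\beta}\right|_{\beta=0}=\frac1{50\mu}\qquad\text{for all }\mu>0.$$

The bound of Proposition 3.1 is therefore attained at a fixed right hand side. By Theorem 4.2, strict complementarity fails there.
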